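# How Much Context Is Needed to Undo a Non-Invertible Generation Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

The CaRiNG framework (Chen et al., 2024) learns temporal causal representations under non-invertible mixing by assuming that the latent variables are a function of the current observation and $\mu$ earlier ones. Its theory leaves $\mu$ unspecified. We determine how large $\mu$ may have to be.

Let $d$ observed variables be rational functions, of degree at most $D$, of $n$ latent variables at $r+1$ consecutive times. If any measurable encoder with any finite context recovers the latent variables almost surely, then a context shorter than $2nr+n(n+1)r\log_2D$ suffices. The constant $n(n+1)r$ is optimal for every $n$, every $r$ and every $d>n$. For $d=n$, the worst case is exactly $(n-1)r$ at every degree.

The extremal examples satisfy CaRiNG's assumptions. On them, an encoder that is one frame short cannot guess the sign of any latent variable better than chance, even if it sees the entire future. The upper bound also makes the finite-context assumption decidable for rational mixing.

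## 1 Introduction

Time series such as videos are often driven by a small number of latent causal variables. Nonlinear ICA uses temporal dependence to identify them, usually assuming that each observation determines the latent state (Hyvärinen & Morioka, 2017; Yao et al., 2022). Chen et al. (2024) relaxed this assumption. In their model an observation may mix several consecutive latent states, and an encoder recovers the current one from a window of observations.

However, the window must be chosen before training. Chen et al. choose it empirically, using contexts of two and four frames in their simulations. Linear systems theory and delay embedding theorems suggest that a window proportional to the dimension $nr$ of the hidden memory should always be enough.

In this paper we show that this rule fails, and we find the correct one. After $nr$ frames, only finitely many latent states remain compatible with the data. There can be exponentially many in $n^2r$, and each further frame may only halve their number.

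**Key insights and contributions.**

- We bound the required context for every rational mixing function. The bound is independent of the coefficients, the number of sensors and the latent dynamics, and it assumes only that a measurable encoder exists.
- We construct examples that attain its leading constant for all $n$ and $r$. Already at degree three, the context can be quadratic in $n$.
- We show that approximate recovery also fails on these examples. The rank-based mean correlation coefficient (MCC) is at most $1/2$ when one frame is missing, and this bound halves with every further $r$ frames removed.

## 2 Problem Setup

### 2.1 Generative Process

Let $n,d,r,D\ge1$. The latent variables $z_t\in\mathbb R^n$ form a stationary process whose finite-dimensional marginals have positive densities. The observations are

$$x_t=g(z_t,z_{t-1},\dots,z_{t-r})\in\mathbb R^d .$$

We call $g$ *rational of degree at most $D$* if each coordinate is a ratio $P_i/Q_i$ of real polynomials of total degree at most $D$. Polynomial mixing is a special case. Denominators vanish with probability zero. We write $x_{a:b}=(x_a,\dots,x_b)$.

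### 2.2 Required Context

**Definition 1 (Required Context).** Context $\mu\geq0$ *suffices* if there is a Borel map $m$ with $z_t=m(x_{t-\mu:t})$ almost surely. Let $\mu^*(g)$ be the least such $\mu$, or $\infty$ if there is none. Let $\bar\mu(n,d,r,D)$ be the supremum of the finite values of $\mu^*(g)$ over rational $g$ of degree at most $D$.

Since the densities are positive, $\mu^*$ depends only on $g$. It is unchanged if we ask for recovery only up to a permutation and invertible component-wise maps, as Chen et al. do. No encoder with shorter context can meet that goal, even when the model is known.

### 2.3 Illustration of the Problem Setup

Let the latent variable be an angle $\theta_t\in\mathbb R/\mathbb Z$, and observe the two angles $2^K\theta_t$ and $\theta_t-2\theta_{t-1}$. Context $K$ suffices, because

$$\theta_t=\sum_{j=0}^{K-1}2^j(\theta_{t-j}-2\theta_{t-j-1})+2^K\theta_{t-K}.$$

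Context $K-1$ does not. Adding $2^{-j-1}$ to $\theta_{t-j}$ for $0\le j\le K$ leaves the last $K$ observations unchanged and rotates $\theta_t$ by half a turn. In the coordinate $z=\tan\pi\theta$, this model is rational of degree $2^K$.

## 3 Context Length Theory

We first give the upper bound, then the matching examples, and finally the limits of the hypotheses. All proofs are in Appendix A1.

### 3.1 A Universal Upper Bound

**Theorem 1 (Upper Bound).** Let $g$ be rational of degree at most $D$, with $\mu^*(g)<\infty$. Then $d\ge n$ and

$$\mu^*(g)\le 2nr-1+n(n+1)\,r\log_2D .$$

If $d=n$, then $\mu^*(g)\le(n-1)r$, and a linear $g$ attains this value.

**Corollary 1 (Decidability).** There is an algorithm that, given a rational $g$ with real algebraic coefficients, decides whether $\mu^*(g)$ is finite and, if so, computes it.

### 3.2 Matching Lower Bounds

**Theorem 2 (Optimal Constant).** Fix $n$ and $r$. For every integer $K\ge\max(n,2)$ there is a rational $g_K$ with $d=n+1$ such that

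$$\mu^*(g_K)=(K-1)r,\qquad \log_2\deg g_K\le\frac{K}{n(n+1)}+o(K).$$

Consequently, for every $d>n$,

$$\lim_{D\to\infty}\frac{\bar\mu(n,d,r,D)}{\log_2D}=n(n+1)\,r .$$

There is also a version of $g_K$ with $d=2n+2$, the same context, the same degree estimate and no real poles. It has a rational encoder with context $(K-1)r$ that is correct on every sequence and analytic near every observable window.

The quadratic growth in $n$ does not require a large degree.

**Theorem 3 (Small Degree).** For $d>n$ and $D\ge3$,

$$\bar\mu(n,d,r,D)\ge\left(\left\lfloor\frac{(n+1)^2}{4}\right\rfloor\lfloor\log_2(D-1)\rfloor-1\right)r .$$

Some polynomial $g$ of degree at most $D$ with $2n$ latent variables also has a finite required context at least this large.

Thus $\bar\mu=\Theta(n^2r\log D)$, with absolute constants, whenever $d>n\ge2$ and $D\ge3$. For example, let $n=18$ and $r=2$. With 18 sensors, the required context is either infinite or at most 34, whatever the degree. With 19 sensors and degree three, it can be finite and at least 178.

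### 3.3 Recovery with Too Little Context

Chen et al. assume a smooth positive density, conditional independence of the components given the past, and a *sufficiency* condition. To state the last one, put $\tau=r+1$ and $\eta_k=\log p(z_{kt}\mid z_{t-\tau:t-1})$. We use it in a strong form. For each $l$, and with all other variables fixed, the vectors

$$\left(\frac{\partial^2\eta_k}{\partial z_{kt}\,\partial z_{l,t-\tau}},\ \frac{\partial^3\eta_k}{\partial z_{kt}^2\,\partial z_{l,t-\tau}}\right)_{k=1}^n\tag{1}$$

must span $\mathbb R^{2n}$ as $z_{l,t-\tau}$ varies.

**Theorem 4 (Failure of Shorter Encoders).** For either version of $g_K$, there is a stationary latent process with transition lag $r+1$ that satisfies these three assumptions and has the following property. Let $0\le\mu<\mu^*(g_K)$, let $j=\lceil(\mu^*(g_K)-\mu)/r\rceil$, and let $\mathcal W=(x_{t'})_{t'\ge t-\mu}$. Then, for every $i$:

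- the sign of $z_{it}$ is a fair coin independent of $\mathcal W$;
- every function of $\mathcal W$ with finite positive variance has absolute correlation at most $2^{-j}$ with $\arctan z_{it}$.

The same two conclusions hold for i.i.d. standard Cauchy latent variables.

In both cases $\arctan z_{it}$ is uniform, so the Spearman MCC of any encoder with context $\mu$ is at most $2^{-j}$. With context $\mu^*$ it can equal one.

### 3.4 Limits of the Hypotheses

**Proposition 1.** Already for $n=2$ and $r=1$, the context can be finite but arbitrarily large in each of these settings:

- (a) $d=2$, and $g$ is piecewise quadratic with a fixed number of pieces;
- (b) $g$ is a cubic polynomial, and recovery is required for every sequence rather than almost surely.

## 4 Approach

**Upper bound.** Follow two latent histories that produce the same observations. Eventually they either separate, because a new observation excludes one, or merge into the same state.

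We encode "not separated within $k$ steps" by a field $O_k$ of rational functions of the state, and "merged within $k$ steps" by a field $M_k$. These fields form one chain, and Bézout's inequality gives $[M_{nr}:O_{nr}]\le D^{n(n+1)r}$. A long ambiguity forces many strict inclusions, each of degree at least two.

Fields count complex solutions, while the encoder concerns only real ones. Parity connects the two. A real solution is unique once the past is fixed, so the relevant field extensions have odd degree. Hence a real competitor that can be continued over $\mathbb C$ can also be continued over $\mathbb R$.

**Angular mixing.** Write $z_{it}=\tan\pi\theta_{it}$ with $\theta_{it}\in(-\frac12,\frac12)$, regarded modulo one. For integer $(n+1)\times n$ matrices $A$ and $B$, put

$$\xi_t=A\theta_t-B\theta_{t-r}\pmod 1,\qquad x_t=\tan\pi\xi_t .\tag{2}$$

For an integer vector $c$, the polynomial $\Pi=\prod_l(1+\mathrm i\,\mathrm{sgn}(c_l)z_l)^{|c_l|}$ has argument $\pi\,c\cdot\theta$. So $\tan(\pi\,c\cdot\theta)=\operatorname{Im}\Pi/\operatorname{Re}\Pi$. The map (2) is therefore rational, of degree at most the largest $\ell_1$ norm of a row of $(A,B)$.

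The pole-free version outputs $(\cos2\pi\xi_t,\sin2\pi\xi_t)$. Its coordinates are the real and imaginary parts of functions $\Pi^2/|\Pi|^2$, so the degree bound doubles. Both versions carry exactly the information in $\xi_t$.

**Choice of the matrices.** The example of Section 2.3 uses a coefficient of size $2^K$. To reduce it, we take $A$ and $B$ to represent two maps between lattices of determinant $2^K$ and ranks $n$ and $n+1$. If their basis vectors have lengths about $2^{K/n}$ and $2^{K/(n+1)}$, the matrix entries have size about the ratio, $2^{K/(n(n+1))}$. A theorem of Sprindžuk supplies such lattices.

## 5 Conclusion

For rational mixing, the worst-case context is $(n-1)r$ when $d=n$ and $(1+o(1))\,n(n+1)r\log_2D$ when $d>n$. CaRiNG's assumptions on the dynamics do not shorten it, and future frames cannot replace the missing past in the extremal examples.

These are worst-case results. The examples are arithmetic, and the dependent process in Theorem 4 has a rapidly oscillating density, so typical models may need far less context. The encoder supplied by Theorem 1 is semialgebraic, and we make no claim about its smoothness or computational cost. The second-order term in $\bar\mu$ remains open.

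## Appendix

## A1 Proofs

### A1.1 Proof of Theorem 1 and Corollary 1

We use Bézout's inequality in the following form: a subset of $\mathbb C^\nu$ defined by any number of polynomials of degree at most $D$ has at most $D^\nu$ irreducible components (Heintz & Schnorr, 1980).

Put $N=nr$ and $\Delta=D^{n(n+1)r}$. Let $F\subset\mathbb R$ be the countable field generated by the coefficients of $g$. A complex tuple is *free over* a field $E$ if its entries are algebraically independent over $E$. It is *generic* if it is free over $F$. Almost every real tuple is free over any given countable subfield of $\mathbb C$.

A *path of length $k$* is a tuple $z_{1-r:k}\in\mathbb C^{n(k+r)}$. Its *states* are $s_j=z_{j-r+1:j}\in\mathbb C^N$, and its *outputs* are $x_{1:k}$. We also write it as $(s,u)$, with $s=s_0$ and $u=z_{1:k}$. All generic paths of one length generate isomorphic fields, so algebraic facts transfer between them.

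**Lemma A1.** Context $k-1$ suffices if and only if any two generic real paths of length $k$ with equal outputs have equal $z_k$. In that case, on a generic path, $z_k$ is algebraic over $F(x_{1:k})$.

*Proof.* Let $G$ map paths to outputs. Let $Y$ be the Zariski closure of its image, and let $\rho=\dim Y$. Let $R$ be the set of real paths at which the denominators are nonzero, $G$ has rank $\rho$, and the value of $G$ is a nonsingular point of $Y$.

These conditions define a nonempty Zariski open set over $F$, so $R$ contains every generic real path. The map $G|_R$ is a submersion into the $\rho$-dimensional manifold of nonsingular real points of $Y$.

Each of the two conditions in the lemma gives a set $\Omega$ of full measure on which the outputs determine $z_k$. We claim that they then determine $z_k$ on $R$. If not, two points of $R$ with a common image $y$ have neighborhoods $U,U'$ on which $z_k$ takes disjoint sets of values. By the local form of a submersion and Fubini's theorem, both $G(U\cap\Omega)$ and $G(U'\cap\Omega)$ contain almost every point of the manifold near $y$. They therefore meet, a contradiction.

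Conversely, suppose the outputs determine $z_k$ on $R$. The second condition follows at once. We also obtain a semialgebraic, hence Borel, encoder on $G(R)$, which gives the first.

Finally, $dz_k$ then vanishes on $\ker dG$ throughout $R$. The Jacobian criterion gives algebraicity. ∎

From now on, assume $\mu^*=\mu^*(g)<\infty$.

**Lemma A2 (Finitely Many Candidates).** On a generic path of length $N$, the state $s_N$ is algebraic over $F(x_{1:N})$. Among generic paths with given outputs, it takes at most $\Delta$ values.

*Proof.* Let $h(a\mid c)$ be the transcendence degree of $F(a,c)$ over $F(c)$, and put $I(a;b\mid c)=h(a\mid c)-h(a\mid b,c)$. Like mutual information, $I$ is symmetric, is nonnegative and obeys the chain rule.

On a generic two-sided sequence, put $a_k=h(s_k\mid x_{1:k})$. Then $a_0=N$, and Lemma A1 gives $a_k=0$ for $k\ge\mu^*+r$. By shift invariance, $a_k-a_{k+1}=I(s_k;x_0\mid x_{1:k})$.

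Both $s_{k+1}$ and $x_{k+1}$ are rational in $(s_k,z_{k+1})$, and $z_{k+1}$ is free over the past. Hence

$$I(s_{k+1};x_0\mid x_{1:k+1})\le I(s_k,z_{k+1};x_0\mid x_{1:k})=I(s_k;x_0\mid x_{1:k}).$$

The decrements of $a_k$ are thus nonincreasing nonnegative integers with sum $N$. So $a_N=0$.

It follows that each coordinate $\sigma$ of $s_N$ satisfies a polynomial identity $C(G(z),\sigma)=0$ over $F$, where $C(y,\cdot)\ne0$ for the output $y$ of any generic path. So $s_N$ takes finitely many values on $G^{-1}(y)$, and is constant on each irreducible component.

This fiber is Zariski open in the set defined by the equations $P_i-y_{it}Q_i=0$. These have degree at most $D$ in $n(N+r)=n(n+1)r$ variables. There are therefore at most $\Delta$ components. ∎

**Lemma A3 (Parity).**

- (a) Two generic real paths with equal initial states and equal outputs coincide.
- (b) Let $s$ be generic, let $E\supseteq F(s)$, and let $u$ be free over $E$. Then $[E(u):E(x_{1:k})]$ is finite and odd.

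*Proof.* (a) Prepend to both paths the same $\mu^*$ real frames, chosen free over both. The new outputs also agree, since they involve only common frames. Apply Lemma A1 to each window.

(b) First take $E=F(s)$ and a real path. Prepend frames $p$ as in (a). By Lemma A1, $u$ is algebraic over $F(p,s,x_{1:k})$. Since $p$ is free over $F(s,u)$, the tuple $u$ is algebraic over $F(s,x_{1:k})$.

The degree equals the number of embeddings $F(s,u)\to\mathbb C$ that fix $F(s,x_{1:k})$. Each sends the path to a generic path with the same initial state and outputs. By (a), exactly one embedding is real. Complex conjugation pairs the others, so the degree is odd.

This transfers to every generic path. For general $E$, the fields $E$ and $F(s)(u)$ are linearly disjoint over $F(s)$, so the degree is unchanged. ∎

In particular, $x_{1:k}$ has transcendence degree $nk$ over $E$. This proves $d\ge n$.

**The two families of fields.** For a generic state $s$ and $k\ge1$, let $V_k(s)$ and $\Gamma_k(s)$ be the Zariski closures of the images of

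$$u\mapsto x_{1:k}\qquad\text{and}\qquad u\mapsto(x_{1:k},s_k).$$

Both are irreducible of dimension $nk$ and defined over $F(s)$.

Replace $s$ by a tuple $S$ of indeterminates, and fix monomial orders. Let $O_k,M_k\subseteq F(S)$ be generated over $F$ by the coefficients of the reduced Gröbner bases of the ideals of $V_k(S)$ and $\Gamma_k(S)$, respectively.

Say that generic states $s,s'$ *agree on* a subfield of $F(S)$ if $f(s)=f(s')$ for all $f$ in it. Reduced Gröbner bases are unique and unchanged by field extension. Therefore $s,s'$ agree on $O_k$ exactly when $V_k(s)=V_k(s')$. They agree on $M_k$ exactly when $\Gamma_k(s)=\Gamma_k(s')$.

Let $E\subset\mathbb C$ be a countable field containing $F(s,s')$, and let $u\in\mathbb C^{nk}$ be free over $E$. A *lift* of $(s,u)$ from $s'$ is a generic path $(s',u')$ with the same outputs. In any lift, $u'$ is free over $E$, because the outputs have transcendence degree $nk$ over $E$.

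**Lemma A4 (Lifting).** The states $s,s'$ agree on $O_k$ if and only if a lift exists. They agree on $M_k$ if and only if a lift with the same final state exists. If $E$ and $u$ are real, the lift can be chosen real in both statements.

*Proof.* Let $y=x_{1:k}$ for the first statement and $y=(x_{1:k},s_k)$ for the second. The polynomial relations of $y$ over $E$ form the ideal of the variety attached to $s$. If the stated lift exists, they also form the ideal of the variety attached to $s'$. The two varieties are then equal.

Conversely, suppose they are equal. Let $U$ be a tuple of indeterminates, and let $y'$ be the tuple corresponding to the path $(s',U)$. Then $y'\mapsto y$ defines an $E$-embedding $E(y')\to\mathbb C$.

The degree $[E(U):E(y')]$ divides the odd degree in Lemma A3(b). The embedding extends to $E(U)$, and the image of $U$ gives the required lift. If $E$ and $y$ are real, send a primitive element to a real root of the image of its minimal polynomial. Such a root exists because the degree is odd. ∎

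**Lemma A5 (The Chain).** We have $O_1\subseteq O_2\subseteq\cdots\subseteq M_2\subseteq M_1$, and $[M_N:O_N]\le\Delta$.

*Proof.* Generic states correspond to $F$-embeddings $F(S)\to\mathbb C$. An element outside a countable subfield of $\mathbb C$ is moved by some automorphism of $\mathbb C$ that fixes the subfield. So if agreement on one intermediate field always implies agreement on a second, the second is contained in the first.

Now apply Lemma A4.

- A lift can be truncated, so $O_k\subseteq O_{k+1}$.
- A lift with the same final state is a lift, so $O_k\subseteq M_k$.
- Two paths with the same final state can be extended by a common free frame, so $M_{k+1}\subseteq M_k$.

Suppose $[M_N:O_N]>\Delta$, allowing infinite degree. Then there are $\Delta+1$ generic states that agree on $O_N$ and pairwise disagree on $M_N$. Let $E$ contain them all. Take a path from the first state with $u$ free over $E$, and lift it from each of the others. By Lemma A2, two of these paths have the same final state. By Lemma A4, their initial states agree on $M_N$, a contradiction. ∎

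**The general bound.** Call two generic real paths *ambiguous* if they have equal outputs and different final states. By Lemma A1, an ambiguous pair of length $\mu^*$ exists (trivially so if $\mu^*=0$), and none has length $\mu^*+r$ or more.

Take an ambiguous pair $z,z'$ of the largest possible length $W$, so $W\ge\mu^*$. We may assume $W\ge2N$, since otherwise the bound holds. Choose a real frame $z_{W+1}$ free over both paths.

Fix $k$ with $N\le k\le W-N$, and put $j=W-k\geq N$. By Lemma A2, $s'_j$ is algebraic over $F(x_{j-N+1:j})\subseteq F(z_{1-r:j})$. Hence $z_{j+1:W+1}$ is free over $F(s_j,s'_j)$, and Lemma A4 applies.

The path $(s'_j,z'_{j+1:W})$ is a real lift of $(s_j,z_{j+1:W})$. It is the only real lift from $s_j'$, by Lemma A3(a), and its final state is different. Thus

$$s_j,\ s'_j\ \text{ agree on }O_k\text{ but not on }M_k.\tag{3}$$

There are two cases, and which one holds does not depend on $k$.

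*Case 1: $s_W,s'_W$ disagree on $O_1$.* Suppose $s_j,s'_j$ agreed on $O_{k+1}$. Then $(s_j,z_{j+1:W+1})$ would have a real lift from $s_j'$. By uniqueness, it would follow $z'$ up to time $W$. Its last step would be a lift of $(s_W,z_{W+1})$ from $s'_W$, which is impossible in this case. With (3), this gives $O_k\ne O_{k+1}$.

*Case 2: $s_W,s'_W$ agree on $O_1$.* Apply Lemma A4 with $E$ generated over $F$ by both paths up to time $W$. It extends $z'$ to a generic real path of length $W+1$ with the same outputs as $z$. By maximality of $W$, the new final states coincide. So $s_j,s'_j$ agree on $M_{k+1}$. With (3), this gives $M_{k+1}\ne M_k$.

In either case, the chain between $O_N$ and $M_N$ has at least $W-2N+1$ strict inclusions. Each has degree at least two, so $2^{W-2N+1}\le\Delta$. Therefore

$$\mu^*\le W\le2N-1+\log_2\Delta .$$

**The case $d=n$.** Here $V_k(s)=\mathbb C^{nk}$, so $O_k=F$ for all $k$. By Lemma A5, $M_N$ is a finite extension of $F$ inside $F(S)$. Hence $M_N=F$.

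Take two generic real paths of length $N-r+1$ with equal outputs. By Lemma A4, extend them to generic real paths of length $N$ with equal outputs. Choose a real state $s''$ free over both. Since $M_N=F$, each path has a real lift from $s''$ that shares its final state. The two lifts coincide by Lemma A3(a).

So the two paths have the same $s_N$, and in particular the same $z_{N-r+1}$. Lemma A1 gives $\mu^*\le N-r=(n-1)r$.

For equality, take $x_{1t}=z_{1t}$ and $x_{it}=z_{it}-z_{i-1,t-r}$ for $i\ge2$. Back substitution gives an encoder. Adding 1 to each $z_{i,t-(n-i)r}$ changes $z_{nt}$, but changes no output after time $t-(n-1)r$. This completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** The set $R$ in Lemma A1 is computable by elimination. The statement that the outputs determine $z_k$ on $R$ is a first-order sentence over the real algebraic numbers, so it is decidable (Tarski, 1951). Test every context up to the bound of Theorem 1. ∎

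### A1.2 Proof of Theorem 2

We use two classical results. Here $\mathbb Z_2$ denotes the 2-adic integers, and $\|P\|$ is the Euclidean norm of the coefficient vector of $P$.

- **Sprindžuk's theorem** (Sprindžuk, 1969; see also Kleinbock & Tomanov, 2007, Theorem 0.4). For almost every $\omega\in\mathbb Z_2$, every $\nu\ge1$ and every $\varepsilon>0$, there is $c>0$ such that $|P(\omega)|_2\ge c\|P\|^{-\nu-\varepsilon}$ for all nonzero $P\in\mathbb Z[T]$ of degree less than $\nu$.
- **Hermite's reduction theorem.** Every lattice $\Lambda$ of rank $\nu$ has a basis whose lengths have product at most $C_\nu\det\Lambda$, where $C_\nu$ depends only on $\nu$.

**The lattices.** Fix such an $\omega$ in $2+4\mathbb Z_2$, which has positive measure. For $\nu\in\{n,n+1\}$, put

$$\Lambda_\nu=\{P\in\mathbb Z[T]:\ \deg P<\nu,\ \ P(\omega)\equiv0\bmod 2^K\}.$$

Evaluation at $\omega$ maps onto $\mathbb Z/2^K$, so $\det\Lambda_\nu=2^K$. By Sprindžuk's theorem, every nonzero vector of $\Lambda_\nu$ has length at least $2^{K/\nu-o(K)}$. In a Hermite basis, every vector therefore has length $2^{K/\nu+o(K)}$. Choose such bases $b_1,\dots,b_n$ of $\Lambda_n$ and $c_0,\dots,c_n$ of $\Lambda_{n+1}$.

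Write the constant polynomial $2^K$ as $\sum_i v_ib_i$. Since $2^{K-1}\notin\Lambda_n$, some $v_i$ is odd, say $v_1$. Replace $b_1$ by $b_1-\sum_{v_i\text{ even}}b_i$. In the new basis all the coordinates $v_i$ are odd, and still $\|b_i\|\le2^{K/n+o(K)}$.

**The mixing function.** Both $b_i$ and $Tb_i$ lie in $\Lambda_{n+1}$. Let the $i$-th columns of $A$ and $B$ be their respective coordinates in the basis $(c_l)$, and define $g_K$ by (2).

By Cramer's rule and Hadamard's inequality, the entries of $A$ and $B$ in row $l$ and column $i$ have absolute value at most

$$2^{-K}\|b_i\|\prod_{l'\ne l}\|c_{l'}\|\le C_{n+1}\frac{\|b_i\|}{\|c_l\|}\le2^{K/(n(n+1))+o(K)} .$$

This proves the degree estimate for both versions.

Identify $\theta_t$ with the real polynomial $\sum_i\theta_{it}b_i$ modulo $\Lambda_n$. Identify $\xi_t$ with $\sum_l\xi_{lt}c_l$ modulo $\Lambda_{n+1}$. Then (2) becomes

$$\xi_t=\theta_t-T\,\theta_{t-r}\pmod{\Lambda_{n+1}}.$$

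**Context $(K-1)r$ suffices.** Suppose two sequences have equal outputs at times $t,t-r,\dots,t-(K-1)r$. For $0\le l\le K$, let $e_l$ be a real polynomial of degree less than $n$ representing their difference at time $t-(K-l)r$. Then $e_l-Te_{l-1}\in\Lambda_{n+1}$ for $1\le l\le K$. So

$$e_K-T^Ke_0=\sum_{l=1}^K T^{K-l}(e_l-Te_{l-1})$$

is an integer polynomial whose value at $\omega$ is divisible by $2^K$.

Since $\deg e_K<n\le K$, the two terms on the left share no monomial. Both therefore have integer coefficients. As $2^K$ divides $\omega^K$, we get $e_K\in\Lambda_n$. The two sequences have the same $\theta_t$.

Thus each $\theta_{it}$ is a character of the closed subgroup formed by the output windows. Characters of a closed subgroup extend to the ambient torus, so $\theta_{it}$ is an integer combination of the observed angles.

In the pole-free version, $\zeta=e^{2\pi\mathrm i\theta_{it}}$ is therefore a polynomial in the outputs. Since $\zeta\ne-1$, the formula $z_{it}=\operatorname{Im}\zeta/(1+\operatorname{Re}\zeta)$ gives the stated encoder.

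**No shorter context suffices.** Let $\mu<(K-1)r$, and put $w=\lfloor\mu/r\rfloor+1\le K-1$. Choose an integer $\alpha\equiv\omega\pmod{2^K}$, so that $\alpha\equiv2\pmod4$. Let $\Psi$ be the translation that adds the constant polynomial $\alpha^l$ to $\theta_{t-wr+lr}$ for every $l\ge0$.

For $l\ge1$ we have $\alpha^l-T\alpha^{l-1}\in\Lambda_{n+1}$. So $\Psi$ can change only the output at time $t-wr$, which is earlier than $t-\mu$. On the other hand,

$$\Psi\text{ shifts }\theta_{it}\text{ by }\alpha^wv_i2^{-K},\ \text{ an odd multiple of }2^{-(K-w)}.\tag{4}$$

This shift is nonzero modulo one. Translations preserve Lebesgue null sets, so context $\mu$ does not suffice.

**The limit.** Given $0<\varepsilon<1$, take $K=\lfloor(1-\varepsilon)n(n+1)\log_2D\rfloor$. For large $D$, we have $\deg g_K\le D$. Append zero outputs to reach any $d>n$. This gives the lower limit, and Theorem 1 gives the upper limit. ∎

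### A1.3 Proof of Theorem 3

Put

$$a=\lceil(n+1)/2\rceil,\quad b=n-a,\quad \ell=\lfloor\log_2(D-1)\rfloor,\quad q=2^\ell,\quad J=\ell(b+1).$$

Name the latent angles $\theta_1,\dots,\theta_a,\psi_1,\dots,\psi_b$, and write $\psi_0=\theta_1$. In (2), use the $n+1$ angles

$$\theta_{1t}-2\theta_{a,t-r},\qquad \theta_{it}-\theta_{i-1,t-r}\ \ (2\le i\le a),$$
$$\psi_{it}-q\psi_{i-1,t}\ \ (1\le i\le b),\qquad q\psi_{bt}.$$

The degree is at most $q+1\le D$. Append zero outputs if $d>n+1$.

The difference of two sequences with equal outputs satisfies $\psi_{it}=q^i\theta_{1t}$, $2^J\theta_{1t}=0$ and $\theta_{1t}=2\theta_{1,t-ar}$. On a long enough window, $\theta_{1t}=2^J\theta_{1,t-Jar}=0$, and the other coordinates then vanish too. So $\mu^*<\infty$.

For the lower bound, consider the perturbation with $\theta_{it}=2^{l-J}$ at times $t=(la+i-1)r$, for $l\ge0$, and $\theta_{it}=0$ otherwise. Put $\psi_{it}=q^i\theta_{1t}$. This perturbation changes no output at any time $t\ge1$. At time $(Ja-1)r$, it shifts $\theta_a$ by $1/2$. Hence $\mu^*\ge(Ja-1)r$, where $Ja=\ell\lfloor(n+1)^2/4\rfloor$.

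For polynomial mixing, group $2n$ real latent variables into $n$ complex ones, and use their arguments divided by $2\pi$ as the angles. Output the squared moduli. For each angle $\xi$ above, also output the real and imaginary parts of the monomial, in these variables and their conjugates, whose argument is $2\pi\xi$. The degree is at most $q+1$. Almost surely, these outputs reveal the $\xi_t$ and the current moduli, and they depend on the angles only through the $\xi_t$. The same argument applies. ∎

### A1.4 Proof of Theorem 4

**The latent process.** Put $\sigma_t=\sum_l\theta_{lt}$ and $\lambda=2^{K+1}\pi$. Define

$$\theta_{kt}=k\,\sigma_{t-\tau}+\epsilon_{kt}\pmod1,\qquad k=1,\dots,n,$$

where the $\epsilon_{kt}$ are independent with density proportional to $\exp(\cos\lambda\epsilon)$. The components are conditionally independent. The transition density is smooth and bounded away from zero on the torus, so there is a unique stationary law.

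The uniform law is stationary for the recursion satisfied by $\sigma_t$. Hence every $\theta_{kt}$ is uniform. The transition density is $2^{-K}$-periodic in each argument, so all finite-dimensional densities are too. The law of the process is therefore invariant under $\Psi$. So is the i.i.d. uniform law, which corresponds to Cauchy $z_{it}$.

**Sufficiency.** Put $\phi_k=\lambda(\theta_{kt}-k\sigma_{t-\tau})$ and $\beta(z)=\lambda/(\pi(1+z^2))$. Then $\eta_k$ equals $\cos\phi_k$ plus a function of $z_{kt}$. The $k$-th pair in (1) is

$$k\,\beta(z_{l,t-\tau})\,\Big(\beta(z_{kt})\cos\phi_k,\ \ \beta'(z_{kt})\cos\phi_k-\beta(z_{kt})^2\sin\phi_k\Big).$$

Apart from the common positive factor $\beta(z_{l,t-\tau})$, the vector (1) is the image of $(\cos\phi_k,\sin\phi_k)_{k\le n}$ under an invertible matrix depending only on $z_t$. The $\phi_k$ have distinct nonzero frequencies in $\theta_{l,t-\tau}$, so these $2n$ functions are linearly independent. Their values span $\mathbb R^{2n}$.

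**The bounds.** In the notation of (4), $j=K-w\ge1$. Powers of $\Psi$ preserve the law, fix $\mathcal W$, and shift $\theta_{it}$ by every multiple of $2^{-j}$. The shift by $1/2$ sends $z_{it}$ to $-1/z_{it}$. This proves the statement about signs.

Let $\bar\theta$ be the average of the representatives in $(-\frac12,\frac12)$ of the $2^j$ shifts of $\theta_{it}$. By invariance, $\operatorname{Cov}(f,\theta_{it})=\operatorname{Cov}(f,\bar\theta)$ for every square-integrable function $f$ of $\mathcal W$. Since $\theta_{it}$ is uniform on an interval of length one, $\bar\theta$ is uniform on an interval of length $2^{-j}$. The Cauchy–Schwarz inequality gives $|\operatorname{Corr}(f,\theta_{it})|\le2^{-j}$. ∎

### A1.5 Proof of Proposition 1

Let $L>4$ be an integer.

(a) Take $x_t=(z_{1t},\ z_{2t}-\gamma_tz_{2,t-1})$, where

$$\gamma_t=\max\{0,\ \min(z_{1,t-1},\ 1-z_{1t},\ z_{1t}-z_{1,t-1}-1/L)\}.$$

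A positive $\gamma_t$ requires $z_1$ to rise by more than $1/L$ within $(0,1)$. So every product of $L$ consecutive $\gamma$'s vanishes, and

$$z_{2t}=\sum_{l=0}^{L-1}\gamma_t\cdots\gamma_{t-l+1}\,x_{2,t-l}.$$

The last coefficient is nonzero with positive probability, and the outputs have a positive joint density. Hence $\mu^*=L-1$.

(b) Put $P(a,b)=(a+b)^2+(L(a-b)-2)^2-1$, and take

$$x_t=\big(z_{1t},\ z_{2t}-z_{2,t-1},\ P(z_{1t},z_{1,t-1})\,z_{2t}\big).$$

If $P(a,b)=0$, then $|a+b|\le1$ and $a-b\ge1/L$. So $P$ cannot vanish at $L+2$ consecutive times. A time at which $P\ne0$ reveals $z_2$, and the observed differences carry it forward. A finite context therefore works for every sequence.

For $|b|\le1/4$, the intermediate value theorem gives a zero with $1/L\le a-b\le2/L$. Starting from $-1/4$, we obtain a sequence on which $P$ vanishes at least $L/4$ times in a row. On that window, adding a constant to $z_2$ changes no output. ∎

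## A2 Related Work

### A2.1 Nonlinear ICA with Temporal Context

The model and the finite-context assumption are due to Chen et al. (2024). None of our proofs uses their identifiability theorem. Li et al. (2025) relate the number of observations to the depth of a latent hierarchy, assuming that certain integral operators on those observations are injective. Both works assume that the chosen window is informative enough. We bound the length at which it becomes so.

### A2.2 Inversion of Dynamical Systems

Finite-memory inverses of linear systems go back to Massey & Sain (1968). Rank methods give generic local invertibility results for nonlinear systems (Grizzle, 1993), and the dimension count in Lemma A2 is an argument of that standard kind. Delay embedding (Takens, 1981) gives windows linear in the dimension, but for generic systems without inputs.

Observation fields and finite-time observability of polynomial systems were developed by Sontag (1979). Our two chains of fields are algebraic analogues of state refinement and state merging in automata. For bijective finite automata, the worst delay is linear in the number of states (Czeizler & Kari, 2007). In Theorem 1 it is logarithmic in the bound $\Delta$ on the number of candidate states.

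### A2.3 Effective Algebra

The closest general bounds we know are those of Ovchinnikov, Pogudin & Scanlon (2020) for consistency and elimination in difference equations. They concern all solution sequences, and they are iterated exponentials whose height grows with the dimension. That paper also shows that implications between difference equations admit no coefficient-independent bound. Proposition 1(b) is in the same spirit. We know of no earlier coefficient-independent bound for almost-sure global recovery under rational mixing.

The use of odd degree to obtain real preimages comes from the study of injective real polynomial maps (Białynicki-Birula & Rosenlicht, 1962). The doubling mechanism of Section 2.3 is the known reason why degree bounds for Bézout identities over $\mathbb Z[T]$ depend on the coefficients (see Aschenbrenner, 2004). Theorem 2 combines that mechanism with Sprindžuk's theorem to reach the optimal constant.
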